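\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\Zq}{\mathbb{Z}/q\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\hd}[1]{\par\medskip\textsc{#1.}}
\newcommand{\done}{$\Box$\par\medskip}
\begin{document}

\title{Unshuffling fields without prefixes:\\ a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To reverse engineer a chunked data format, one must locate the chunks in a corpus and bring them into a common order. In Huntsman's model of this task, $M$ chunks over $q$ symbols can be unshuffled if each starts with a conserved symbol and $M^3 \ll q$. We improve this condition to $M^2 \ll q$, which is optimal. We then dispense with both the prefix assumption and the large alphabet. If no two chunks are adjacent too often, a polynomial-time algorithm recovers all boundaries, conserved symbols and orders once the chunk lengths exceed an explicit logarithmic threshold. A converse shows that the threshold is sharp, including its constant and its dependence on the size of the corpus.
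\end{abstract}

\begin{IEEEkeywords}
format reverse engineering, unshuffling, exact recovery, database alignment
\end{IEEEkeywords}

\section{\label{sec:Intro}Introduction}

Formats built from type-length-value records, or \emph{chunks}, often let a writer emit those records in any order. An analyst who has a corpus but no specification must find and align the chunks before fixed bytes can be told apart from payload. Huntsman \cite{Huntsman} called this task \emph{unshuffling} and gave it a probabilistic model. There are $N$ files of length $L$ over $q$ symbols. Each is a rearrangement of the same $M$ random chunks of unknown lengths, and a fraction $\lambda$ of the positions carry fresh noise in every file.

The main theorem of \cite{Huntsman}, which is stated there informally, says that unshuffling succeeds with high probability if every chunk begins with a conserved symbol and either $M^3 \ll 2q$ or these symbols are assumed to be distinct. For bytes, the former condition allows only a handful of chunks. The general problem, with no assumption on how chunks begin, is posed in \cite{Huntsman} but left unsolved.

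We first show that $M^2 \ll q$ suffices when prefixes are conserved. This holds for arbitrary lengths and for any set of orders that does not glue two chunks together, once the corpus is large enough (Theorem 1). The exponent $2$ cannot be lowered.

Our main result concerns the general problem and allows $q = 2$. Write $\bl := 1-\lambda$ and
\begin{align}
\rho_\theta & := \lambda^2 + 2\lambda\bl q^{-\theta} + \bl^2 q^{-1}, \label{eq:rho} \\
K_* & := \min_{0 \le \theta \le 1} \frac{2\log L + \theta \log N}{\log(1/\rho_\theta)}. \label{eq:Kstar}
\end{align}
Suppose that any two chunks are adjacent in only a fraction $o(1/\log L)$ of the files. If every chunk has length at least $(1+\varepsilon)K_*$, then the corpus can be perfectly unshuffled in polynomial time (Theorem 2). If the chunks have a common length of at most $(1-\varepsilon)K_*$ and are ordered at random, then every method fails, even one that is given the format (Theorem 3). Since $K_* = \Theta(\log L)$, the number of chunks may be exponential in their length, and we obtain the exact exponential rate. For randomly ordered chunks near the threshold, any $N \gg \log L$ files suffice.

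We treat conserved prefixes in \S\ref{sec:Prefix} and the general problem in \S\ref{sec:General}. The converse is in \S\ref{sec:Converse}. In \S\ref{sec:Alignment} we relate the results to work on alignment and identify the ideas that we borrow. Appendix \ref{sec:Transfer} contains a comparison lemma that is used throughout.

\section{\label{sec:Prefix}Restricted prefix unshuffling}

\subsection{\label{sec:Model}Problem}

We use the model of \cite{Huntsman}. The set $[L] := \{1,\dots,L\}$ of \emph{loci} is divided into $M \ge 2$ consecutive chunks of lengths $L_1,\dots,L_M$. The template $x \in (\Zq)^L$ is uniformly random. Independently, a set $\cL$ of \emph{noisy} loci is chosen in one of two ways:
\begin{itemize}
\item in the \emph{general problem}, it is a uniformly random set of $\lambda L$ loci;
\item in the \emph{restricted prefix problem}, it is a uniformly random set of $\lambda(L-M)$ loci, none of which is first in its chunk.\footnote{In \cite{Huntsman} the density is $|\cL|/L$ in both cases. The two normalizations agree asymptotically for long chunks.}
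\end{itemize}
The other loci are \emph{conserved}. For $n \in [N]$, let $\alpha_\ell(n)$ be $x_\ell$ if $\ell$ is conserved and a fresh uniform symbol otherwise. Given orders $\Pi : [N] \to S_M$, column $n$ of the $L \times N$ matrix $A$ lists the chunks of $\alpha(n)$ in the order $\Pi(n)$. The orders are independent of everything else, and we condition on them except when proving impossibility. Throughout, $\lambda$ stays in a fixed compact subset of $(0,1)$, on which constants $C$ may depend.

A \emph{word} is a string over $\Zq \cup \{*\}$. Its letters other than $*$ are its \emph{symbols}, and their number is its \emph{weight} $|\cdot|$. A word \emph{occurs} at a run of consecutive entries of a column if its symbols agree with the corresponding entries. The \emph{pattern} $t_a$ of chunk $a$ is the word of length $L_a$ that has $x_\ell$ at conserved loci and $*$ at noisy ones. To \emph{perfectly unshuffle} $A$ is to find all the patterns and all the orders, up to a single relabeling of the chunks. This determines the lengths, the block permutations and $\cL$.

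It is easier to calculate under the law $\PP_0$ that makes every locus noisy independently with probability $\lambda$. By Lemma A in the appendix, if $Z \ge 0$ depends on $k$ given loci, of which the model forces $j$ to be conserved, then
\begin{equation}
\label{eq:transfer}
\EE Z \le C \sqrt{k}\, \bl^{-j}\, \EE_0 Z.
\end{equation}
Under $\PP_0$ the letters of the patterns are independent, and each takes any given value with probability at most $\mu := \max(\lambda,\bl/q)$.

For the rest of this section we consider the restricted prefix problem with $M$ known. Let $\Sigma := \Pi([N])$. Call $\Sigma$ \emph{reduced} if there are no chunks $a,b$ such that $b$ immediately follows $a$ in every $\sigma \in \Sigma$. Some such hypothesis is unavoidable, since otherwise nothing in $A$ marks the boundary between $a$ and $b$. Write $T_\sigma$ for the concatenation of the patterns in the order $\sigma$.

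\subsection{Finding the noise}

Call the patterns \emph{non-overlapping} if their first symbols are distinct and no nonempty prefix of any $t_a$ is a proper suffix of any $t_b$. Here $a=b$ is allowed, and the prefix may be all of $t_a$.

\hd{Lemma 1}
The patterns are non-overlapping with probability $1-O(M^2/q)$.

\hd{Proof}
Two given first symbols agree with probability $1/q$. Now fix $a$, $b$ and the length $d$ of a prefix and proper suffix. Under $\PP_0$, reveal $t_a$ and then, if $b \ne a$, $t_b$, from left to right. Each letter of the suffix is revealed after the letter that it must equal. So the probability that the prefix starts with a symbol and equals the suffix is at most $\mu^{d-1}/q$. By \eqref{eq:transfer}, the sum over $a,b,d$ of the true probabilities is at most $CM^2q^{-1}\sum_d \sqrt{d}\,\mu^{d-1} = O(M^2/q)$. \done

Process the rows of $A$ from the top, keeping a partition of the columns that initially has one class. If the current row takes more than $M$ values on a class, record $*$ for the columns of that class. Otherwise record their entries and split the class according to those entries.

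\hd{Lemma 2}
Suppose that every $\sigma \in \Sigma$ is used in at least $N_0 := \lceil 2M + 2\log_2(|\Sigma| L) \rceil$ columns. With probability $1-O(M^2/q)$, the word recorded for each column $n$ is $T_{\Pi(n)}$.

\hd{Proof}
We may assume $q \ge 8M$. The probability that $N_0$ uniform symbols take at most $M$ values is at most
\[
\binom{N_0}{M}\Big(\frac{M}{q}\Big)^{N_0-M} \le \Big(\frac{4M}{q}\Big)^{N_0/2} \le \frac{4M}{q|\Sigma|L}.
\]
So we may assume that wherever $T_\sigma$ has a $*$, the columns with order $\sigma$ show more than $M$ values. We may also assume that the first symbols of the patterns are distinct.

Suppose inductively that before row $i$, two columns share a class exactly when their words $T_{\Pi(n)}$ agree in the first $i-1$ places. Such columns have begun the same chunks in the same rows. Hence on a class, either row $i$ begins a chunk in every column, or it comes from the same locus in every column. It therefore takes more than $M$ values exactly when it is noisy. The correct letters are recorded and the induction continues. \done

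\subsection{Finding the chunks}

Now regard $*$ as an ordinary letter. Call a string \emph{balanced} if the number of times it appears as a substring of $T_\sigma$ is the same for all $\sigma \in \Sigma$. A short pattern may appear many times inside a long one, but such appearances do not affect balance. This is why we need no assumption on the lengths.

\hd{Lemma 3}
Let the patterns be non-overlapping and let $\Sigma$ be reduced. Every prefix of $t_a$ is balanced. If the letter $z$ follows chunk $a$ in some $T_\sigma$, then $t_a z$ is not balanced.

\hd{Proof}
The number of appearances lying within single chunks does not depend on the order. Consider an appearance of a prefix of $t_a$, or of $t_a z$, that crosses a boundary. The part before the first boundary is a nonempty prefix of $t_a$ and a suffix of some $t_b$. It must be all of $t_b$, and then $b=a$. So prefixes of $t_a$ never cross a boundary, while $t_a z$ does so exactly when chunk $a$ is followed by the chunk that starts with $z$. This happens for some but not all $\sigma \in \Sigma$. \done

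We can thus split each $T_\sigma$ into patterns by repeatedly removing the longest prefix all of whose prefixes are balanced. Together the three lemmas give

\hd{Theorem 1}
In the restricted prefix problem with arbitrary lengths, suppose that $\Sigma$ is reduced and that each of its elements is used at least $N_0$ times. Given $A$ and $M$, a polynomial-time algorithm perfectly unshuffles $A$ with probability $1-O(M^2/q)$. \done

\subsection{Remarks}

The requirement involving $N_0$ holds automatically when the frequencies of the orders are fixed and $N$ is large. Theorem 2 below does not need any order to repeat.

The exponent of $M$ is optimal. Let all chunks have the same fixed length, at least $2$, and let $M^2/q \to \infty$. By Chebyshev's inequality, with probability $1-o(1)$ a constant fraction of the patterns consist of one symbol followed by stars. By the birthday bound, two of these then coincide with probability $1-o(1)$. For independent uniform orders, \eqref{eq:posterior} below limits the probability of success to $2^{1-N}+o(1)$, however large $N$ is.

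\section{\label{sec:General}General unshuffling}

\subsection{Problem}

From now on $L \to \infty$ and $2 \le q \le L^{O(1)}$, and ``with high probability'' means with probability $1-o(1)$. This section applies to both problems of \S\ref{sec:Model}. Let $\eta$ be the maximum, over pairs of chunks, of the fraction of columns in which the pair is adjacent in either order. Fix $\varepsilon>0$, on which constants may also depend, and assume
\begin{equation}
\label{eq:hyp}
\eta \log L \to 0, \qquad \min_a L_a \ge K := \lceil (1+\varepsilon)K_* \rceil .
\end{equation}
The algorithm is given $A$, $q$, $\lambda$ and $\varepsilon$. It does not know $M$ or the lengths, which may be very unequal.

Since $\lambda^2 \le \rho_1 \le \rho_\theta \le \rho_0 \le 1-\bl^2/2$, we have $K = \Theta(\log L)$. Let $\theta$ attain the minimum in \eqref{eq:Kstar}. Then
\begin{equation}
\label{eq:small}
N^\theta L^2 \rho_\theta^K \le L^{-2\varepsilon}, \quad L\rho_1^{K/2} \le L\rho_\theta^{K/2} \le L^{-\varepsilon}.
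\end{equation}
With $\beta := \lambda + \bl/q$ we also have
\begin{equation}
\label{eq:beta}
\rho_1 = \beta^2 + (q-1)(\bl/q)^2, \qquad \lambda \le \mu \le \beta \le \sqrt{\rho_1}.
\end{equation}

The \emph{core} of a chunk is its pattern with the leading and trailing stars removed. The numbers of stars removed are its two \emph{margins}. An occurrence of a core anywhere other than its true position in a column is \emph{false}. We will find the cores, then the margins, and then $\Pi$.

The main difficulty is that near the threshold some cores can have weight well below $\log_q L$, and so occur by chance throughout every column. We therefore find heavy cores first and mask them. The part of each column that remains is then small enough for lighter cores to stand out.

For the analysis only, we pad each column at both ends with independent uniform symbols. This lets a displaced pattern overhang the end of a column.

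\subsection{Coincidences}

\hd{Lemma 4}
Let $D \subseteq [L]$, and assign to each $\ell \in D$ an entry of the padded matrix that does not come from locus $\ell$. Under $\PP_0$, the probability that $x_\ell$ equals its assigned entry for every conserved $\ell \in D$ is at most $\rho_1^{|D|/2}$.

\hd{Proof}
Let $\phi(\ell)$ be the locus, if any, from which the assigned entry comes. Given $\cL$, the required equalities are the edges of a directed graph whose vertices are independent uniform symbols. The symbol $x_\ell$ of a conserved $\ell \in D$ has one outgoing edge, and other vertices have none. A component with $v$ vertices is constant with probability $q^{1-v}$. It has $v$ edges if it contains a cycle and $v-1$ edges otherwise.

So the conditional probability has a factor $1/q$ for each conserved locus of $D$, and a factor $q$ for each cycle of $\phi$ that is entirely conserved. On averaging over $\cL$, a locus on no cycle contributes $\beta$. A cycle of length $k \ge 2$ contributes $\beta^k + (q-1)(\bl/q)^k$. By \eqref{eq:beta} and the inequality $\|\cdot\|_k \le \|\cdot\|_2$, these are at most $\rho_1^{1/2}$ and $\rho_1^{k/2}$. \done

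The next bound accounts for the fact that all columns share one template.

\hd{Lemma 5}
Let $\phi$ be a permutation of $D \subseteq [L]$ without fixed points. Under $\PP_0$, the probability that there is an $n \in [N]$ with $\alpha_{\phi(\ell)}(n) = x_\ell$ for every conserved $\ell \in D$ is at most $N^\theta\rho_\theta^{|D|/2}$.

\hd{Proof}
Let $p$ be the probability of these equalities for a single $n$, given the patterns. The desired probability is at most $\EE_0 \min(1,Np) \le N^\theta \EE_0 p^\theta$, where $0^0 := 0$. Now $p$ is a product over $\ell \in D$. The factor is $1$ if $\ell$ is noisy, $1/q$ if $\ell$ is conserved and $\phi(\ell)$ is noisy, and the indicator of $x_\ell = x_{\phi(\ell)}$ if both are conserved.

A cycle of $\phi$ steps from conserved to noisy as often as it steps back. A cycle of length $k$ therefore contributes $\operatorname{Tr} B^k$ to $\EE_0 p^\theta$, where $B$ is the symmetric matrix indexed by $\Zq \cup \{*\}$ whose nonzero entries are
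\[
B_{**} = \lambda, \quad B_{zz} = \bl/q, \quad B_{z*} = B_{*z} = (\lambda\bl q^{-1-\theta})^{1/2}.
\]
Finally, $\operatorname{Tr} B^k \le (\operatorname{Tr} B^2)^{k/2} = \rho_\theta^{k/2}$ for $k \ge 2$. \done

\subsection{Sampling the corpus}

We learn the patterns from a uniformly random \emph{sample} of $N' := \min(N,K^4)$ distinct columns. Let $h \ge 1$ be the largest number of sample columns in which one pair of chunks is adjacent. If $N'=N$ then $h = \eta N'$. Otherwise Hoeffding's inequality for sampling without replacement \cite{Hoeffding} gives $h \le (\eta + K^{-5/4})N'$, except with probability $M^2\exp(-2K^{3/2})$. So we may fix a sample for which
\begin{equation}
\label{eq:h}
Kh = o(N').
\end{equation}

A \emph{window} is a run of $K$ entries in an unpadded sample column. It meets at most two chunks. A \emph{segment} of $t_a$ is a substring of length $K$, and $f_a$ denotes the largest weight of such a segment.

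In every column, number the rows relative to chunk $a$ so that it occupies $[1,L_a]$, and extend $t_a$ by stars outside this interval. A \emph{site} is a pair $(a,J)$, where $J \subseteq [1-K,L_a+K]$ is an interval of $K$ coordinates. A site selects a run of $K$ entries in each padded column, and there are at most $3L$ sites.

Put $\Delta := \delta K$, where the constant $\delta>0$ is so small that
\begin{equation}
\label{eq:delta}
\lambda^{-8\Delta} \sum_{i \le 4\Delta} \binom{2K}{i} \le L^{\varepsilon/2}.
\end{equation}
Let $r$ be a sufficiently large constant. A site is a \emph{home} of a word $P$ of length $K$ if $P$ occurs there in more than $rh$ sample columns.

\hd{Lemma 6}
With high probability, the following hold for all chunks $a$ and all words $P$ of length $K$.
\begin{enumerate}
\item[(a)] Every window contains more than $\Delta$ conserved loci. In particular, every segment has weight above $\Delta$.
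\item[(b)] At a coordinate in $[1-K,L_a+K]$ where $t_a$ has a star, no symbol appears in more than $2N'/3$ sample columns.
\item[(c)] If $(a,J)$ is a home of $P$, then $P$, placed on $J$, shares all but at most $\Delta$ of its symbols with $t_a$.
\item[(d)] $P$ has at most one home $(b,J)$ with $f_b \le |P|$.
\item[(e)] There is a set of at most $4rK$ sites with the following property. Every window in which $P$ occurs and which meets a chunk $b$ with $f_b \le |P|$ is at one of these sites.
\item[(f)] If $L_a \ge 2K$, the core of $a$ has no false occurrence in the sample. Each site is met, over the whole sample, by false occurrences of the cores of fewer than $r$ chunks.
\item[(g)] In at least $0.9\bl N'$ sample columns, $a$ is last or is followed by a conserved locus. In at least $0.9\bl N'$, it is first or is preceded by a conserved locus.
\end{enumerate}

\hd{Proof}
For events involving $O(K)$ loci in $O(1)$ chunks, \eqref{eq:transfer} costs a factor $L^{o(1)}$. So does any fixed power of $K$ or $N'$. We use these facts and \eqref{eq:small} without further comment.

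(a) By \eqref{eq:beta} and \eqref{eq:delta}, a given window fails with $\PP_0$-probability at most $L^{\varepsilon/2}\rho_1^{K/2}$. There are at most $N'L$ windows.

(b) Condition on $\cL$. The entries in question come from noise, padding or an adjacent chunk. They are thus independent uniform symbols, each repeated at most $h$ times. By Hoeffding's inequality, a given symbol appears more than $2N'/3$ times with probability at most $\exp(-N'/(18h))$, which is $L^{-\omega(1)}$ by \eqref{eq:h}. There are at most $3Lq$ cases.

(c) The interval $J$ protrudes from $a$ on at most one side. Among any $rh$ sample columns we can choose $r$ in which no chunk is the neighbor of $a$ on that side twice. (If $J$ does not protrude, choose any $r$.) Given $\cL$, the entries of these columns at the starred coordinates of $t_a$ in $J$ are all independent and uniform. The probability that the $r$ columns agree at more than $\Delta$ of these coordinates is at most $2^K q^{-(r-1)\Delta}$. For large $r$, a union bound over $3L(N')^r$ choices excludes such agreement. So at most $\Delta$ symbols of $P$ lie on stars of $t_a$. The rest agree with $t_a$ because $P$ occurs at the site.

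(d) Let $(b,J)$ be such a home. Take the segment of $t_b$ nearest to $J$, which covers $J \cap [1,L_b]$. Its weight is at most $|P|$, and by (c) it shares at least $|P|-\Delta$ symbols with $P$. Hence the segment and $P$, both extended by stars, differ in at most $2\Delta$ places. Two homes thus yield two segments that differ in at most $4\Delta$ places when superimposed with an offset of at most $2K$. Since the homes are distinct, no locus is superimposed on itself.

Suppose first that the segments use disjoint sets of loci. There are $O(KL^2)$ such configurations. Under $\PP_0$, different places agree independently. A place covered by both segments agrees with probability $\lambda^2+\bl^2/q \in [\lambda^2,\rho_1]$. A place covered by just one agrees with probability $\lambda \le \sqrt{\rho_1}$. The product over all places is at most $\rho_1^K$. By \eqref{eq:delta}, allowing $4\Delta$ exceptions raises this to at most $L^{\varepsilon/2}\rho_1^K$.

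Otherwise the segments overlap within one chunk, and there are $O(K^2L)$ configurations. Apart from $4\Delta$ exceptions, each letter of one segment must equal either a star or the letter at a fixed nonzero displacement in the chunk. Reveal the chunk in the direction that puts the displaced letter first. This bounds the probability by $\mu^{K-4\Delta}\sum_{i \le 4\Delta}\binom{K}{i} \le L^{\varepsilon/2}\rho_1^{K/2}$. In both cases the union bound tends to zero.

(e) Considering the first segment of $t_b$ gives $\EE_0 q^{-f_b} \le \beta^K \le \rho_1^{K/2}$. By Markov's inequality, with high probability
\begin{equation}
\label{eq:kraft}
\sum_b L_b\, q^{-f_b} \le L^{-\varepsilon/2}.
\end{equation}
Condition on such an $\cL$. Call a window \emph{$f$-light} if it meets a chunk with $f_b \le f$. By \eqref{eq:kraft} there are at most $2N'q^fL^{-\varepsilon/2}$ such windows. If $r$ windows use pairwise disjoint sets of loci, they agree at $f$ specified places with probability $q^{-(r-1)f}$. Summing over the possible sets of places, the probability that some $P$ occurs in $r$ such $|P|$-light windows is at most
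\[
2^K N'L\,(2N'L^{-\varepsilon/2})^{r-1} = o(1).
\]

Now take a maximal family of $|P|$-light windows in which $P$ occurs and whose sets of loci are pairwise disjoint. Their loci form fewer than $2r$ runs, each of length at most $K$ and within one chunk. Every $|P|$-light window in which $P$ occurs contains a locus of one of these runs. It is therefore at one of the fewer than $2K$ sites of that run's chunk that meet the run.

(f) A false occurrence displaces a pattern by a nonzero amount less than $L$. Apply Lemma 4 to the first $2K$ loci of each chunk with $L_a \ge 2K$. The union bound is $2LMN'\rho_1^K L^{o(1)} = o(1)$. A shorter pattern can meet a given site in a given column in fewer than $3K$ positions. Apply Lemma 4 jointly to the first $K$ loci of each of $r$ distinct chunks. The union bound is
\[
3L\,(3KN'M\rho_1^{K/2})^r L^{o(1)} \le L^{1-r\varepsilon+o(1)} = o(1).
\]

(g) Under $\PP_0$, each count is a constant plus a sum of independent indicators with weights at most $h$ and total weight at most $N'$. Its mean is at least $\bl N'$. Hoeffding's inequality gives a failure probability of $L^{-\omega(1)}$, and \eqref{eq:transfer} applies with $j=0$. The only exception is the first count in the restricted prefix problem, which equals $N'$. \done

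We assume (a)--(g) in the next two subsections, where the arguments are deterministic.

\subsection{Finding the cores}

Keep a list of cores, initially empty. A window is \emph{exposed} if it meets no occurrence, true or false, of a listed core. Repeat the following steps.
\begin{enumerate}
\item Among the words of length $K$ that occur in an exposed window in at least $(1-\bl/10)N'$ sample columns, choose one, $P$, of largest weight. Stop if there is none.
\item In each such column, \emph{mark} the first exposed occurrence of $P$. Align these columns at their marks. Call an offset \emph{stable} if some symbol appears there in at least $0.8N'$ of them.
\item Scan in both directions from a symbol of $P$, stopping after $K$ consecutive unstable offsets. List the word formed by the stable symbols found, with stars at the unstable offsets between them.
\end{enumerate}
Every candidate in step 1 arises by starring some entries of a window. So there are at most $2^KN'L = L^{O(1)}$ candidates.

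\hd{Lemma 7}
The procedure stops after $M$ rounds and lists the core of each chunk once. In each round, all but $o(N')$ of the marks put the new core at its true position.

\hd{Proof}
Suppose inductively that the list consists of the cores of a set $R$ of chunks, and that $f_a \ge f_b$ whenever $a \in R$ and $b \notin R$. By (a), an exposed window contains a conserved locus, and this locus belongs to a chunk outside $R$. In particular the procedure stops if $R=[M]$. Assume $R \ne [M]$.

We first show that masking does not hide any remaining chunk. Let $b \notin R$, and let $(b,J)$ be the site of a heaviest segment of $t_b$. Only false occurrences of listed cores can meet this site. By (f) they come from fewer than $r$ chunks $a \in R$, each in fewer than $3K$ positions relative to $b$. We claim that no such position is realized in more than $rh$ sample columns. Suppose that one is.
\begin{itemize}
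\item If the displaced $t_a$ lies within $[1-K,L_b+K]$, then its heaviest segment has a home in $b$ as well as its own home in $a$. Its weight is $f_a \ge f_b$, contrary to (d).
\item Otherwise the displaced $t_a$ covers $[1-K,0]$ or $[L_b+1,L_b+K]$. Then a segment of $t_a$ has a home on which $t_b$ has only stars, contrary to (a) and (c).
\end{itemize}
So $(b,J)$ is exposed in all but $3r^2Kh = o(N')$ sample columns. Step 1 therefore finds a word $P$, and $|P| \ge f_b > \Delta$ for every $b \notin R$.

Next we locate the marks. Every exposed window meets a chunk outside $R$, so all marks lie at the sites provided by (e). If a mark lies at $(a,J)$ with $a \in R$, then $J$ misses the core of $a$, and by (c) this site is not a home of $P$. By (d), at most one site with $a \notin R$ is a home. The sites that are not homes carry at most $4r^2Kh = o(N')$ marks in total. Hence all but $o(N')$ of the marks lie at a single site $(a,J)$ with $a \notin R$.

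There are at least $0.9N'$ marks. By (b), a coordinate in $[1-K,L_a+K]$ is then stable exactly when it is a conserved locus of $a$, and its stable symbol is that of $t_a$. The symbols of $P$ are stable, so they belong to $t_a$ and $f_a \ge |P|$. By (a), $t_a$ contains no run of $K$ stars. Step 3 thus lists exactly the core of $a$, and the induction hypothesis holds for $R \cup \{a\}$. \done

\subsection{Finding the lengths}

The marks made while finding the core of $a$ give it a position in each marked column. Estimate its trailing margin by the least $g \ge 0$ with the following property: in at least $\bl N'/2$ marked columns, this position is followed by exactly $g$ entries and then by either the end of the column or the start of an occurrence of a listed core. Estimate the leading margin symmetrically.

\hd{Lemma 8}
All of these estimates are correct.

\hd{Proof}
By symmetry we consider the trailing margin. By (g) and Lemma 7, its true value is supported by at least $0.9\bl N' - 0.1\bl N' - o(N') > \bl N'/2$ columns.

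Let $g$ be smaller. A correctly marked column supports $g$ only if a false occurrence of a core starts at a certain coordinate $i$ in the margin of $a$. On $J := [i,i+K-1]$ the word $t_a$ has only stars. By (a), the first $K$ letters of any core, padded with stars if necessary, have weight above $\Delta$. So by (c) each core starts at $i$ in at most $rh$ sample columns, and by (f) fewer than $r$ cores ever do. Including the incorrect marks, $g$ is supported by at most $r^2h + o(N') = o(N')$ columns. \done

\subsection{Finding $\Pi$}

We now know the patterns, and we parse each of the $N$ columns as follows. As long as some unplaced pattern has exactly one occurrence within the unoccupied rows, place it there. Then try every order of the leftover patterns, filling the unoccupied rows from the top. Accept an order if each pattern lands on consecutive rows and occurs there.

The next lemma analyzes this procedure run on the true patterns, without conditioning on (a)--(g).

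\hd{Lemma 9}
With high probability, in every column at most $(NL)^{2/\varepsilon}$ orders are tried, and only the true order is accepted.

\hd{Proof}
By induction the true occurrence of each unplaced pattern stays available, so all placements in the first stage are correct. Let $S$ be the set of leftover chunks in some column. Each of their patterns has a second occurrence within the rows that $S$ truly occupies.

Fix a column and a set $S$ of $s$ chunks of mean length $u \ge K$. There are at most $(su)^s$ ways to position the second occurrences. By Lemma 4 each way has $\PP_0$-probability at most $\rho_1^{su/2}$, and the factor in \eqref{eq:transfer} is at most $(Cu)^s$. For large $L$, the function $u^2\rho_1^{u/2}$ decreases on $u \ge K$. The probability that exactly $s$ chunks are left over in this column is therefore at most
\[
\binom{M}{s}\big(CsK^2\rho_1^{K/2}\big)^s \le \big(eCK^2M\rho_1^{K/2}\big)^s \le L^{-\varepsilon s/2}.
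\]
Put $s_0 := 2\log(NL)/(\varepsilon\log L)$. Summing over the columns and over $s \ge s_0$ gives at most $2/L$. So with high probability each column leaves fewer than $s_0$ chunks, and these have at most $L^{s_0} = (NL)^{2/\varepsilon}$ orders.

Now suppose that a wrong order is accepted. Let $S$ be the set of chunks that it displaces, so that $2 \le s := |S| < s_0$. Send each locus of $S$ to the locus that truly occupies the row to which it has been assigned. This is a permutation $\phi$ of the loci of $S$ without fixed points, and it satisfies the equalities of Lemma 5. Moreover, $\phi$ is determined by $S$ together with the true and the wrong order of $S$. There are thus at most $(Ms)^s$ possibilities for $\phi$, whichever column is involved.

If $\log N \le K^4$, then $s_0 = O(K^3)$. Treating the lengths as before, Lemma 5 and \eqref{eq:transfer} bound the probability of a wrong acceptance by
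\[
N^\theta \sum_{s \ge 2} \big(Cs_0KM\rho_\theta^{K/2}\big)^s \le L^{o(1)}N^\theta L^2\rho_\theta^K = o(1).
\]

If $\log N > K^4$, then \eqref{eq:small} gives $\theta\log N = O(K)$, so $\theta = O(K^{-3})$. Since $\log q = O(K)$, it follows that $\rho_0^K \le q^{\theta K}\rho_\theta^K = (1+o(1))\rho_\theta^K$. Under $\PP_0$, the probability that two given patterns have no conflicting symbols in their first $K$ places is $\rho_0^K$. By \eqref{eq:transfer} and \eqref{eq:small}, with high probability every two patterns conflict. Then two different patterns never occur starting in the same row, so each column has only one parse. \done

Combining Lemmas 6--9, and halting the algorithm if it exceeds the time bounds obtained there, we arrive at our main result.

\hd{Theorem 2}
Fix $\varepsilon>0$, and let $L \to \infty$ with $2 \le q \le L^{O(1)}$. In either the general or the restricted prefix problem, let $\Pi$ be any family of orders with $\eta = o(1/\log L)$, and let the lengths satisfy
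\[
\min_a L_a \ge (1+\varepsilon)K_*.
\]
Given $A$, $q$, $\lambda$ and $\varepsilon$, an algorithm running in time polynomial in $NL$ perfectly unshuffles $A$ with probability $1-o(1)$. \done

\subsection{\label{sec:GeneralRemarks}Remarks}

Independent uniform orders satisfy the hypothesis on $\eta$ with high probability if $M \ge \log^2 L$ and $N/\log L \to \infty$. Indeed, two given chunks are adjacent with probability $2/M$. For fixed $c>0$ and $k := \lceil cN/\log L \rceil \to \infty$, it follows that
\[
\PP(\eta \ge c/\log L) \le M^2\Big(\frac{2e\log L}{cM}\Big)^k \to 0.
\]

For $N = L^{o(1)}$ we have $K_* \sim 2\log L/\log(1/\rho_1)$. For fixed $q$ and $N$ at least a sufficiently large power of $L$, we have $K_* = 2\log L/\log(1/\rho_0)$. With $q=2$ and $\lambda=1/2$, these values are about $2.95\log_2 L$ and $10.38\log_2 L$. A larger corpus needs longer chunks because every file must be parsed correctly.

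The degree of the polynomial running time depends on $\lambda$ and $\varepsilon$ and can be large. We have not tried to optimize it.

\section{\label{sec:Converse}Limits of unshuffling}

\subsection{Problem}

In this section all chunks have the same length, which we now call $K$. The orders are independent and uniform, and $N \ge 2$. Suppose that the patterns are revealed, and let $V_n$ be the set of $\sigma \in S_M$ for which $T_\sigma$ occurs in column $n$. Each such order has likelihood $q^{-|\cL|}$, so the posterior distribution of $\Pi$ is uniform on $\prod_n V_n$. The relabelings of any one answer include at most $|V_1|$ points of this product. Every method therefore satisfies
\begin{equation}
\label{eq:posterior}
\PP(\text{success}) \le \EE \prod_{n \ge 2} |V_n|^{-1}.
\end{equation}

Call two chunks \emph{exchangeable} if transposing them in $\Pi(n)$ gives an element of $V_n$ for some $n \ge 2$. If there are $X$ exchangeable pairs, the product in \eqref{eq:posterior} is at most $1/(1+X)$.

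\subsection{Finding exchangeable chunks}

\hd{Lemma 10}
There are events $E_{ab}$, each depending only on chunks $a$ and $b$ and implying that they are exchangeable, whose common $\PP_0$-probability $p$ satisfies
\[
p \ge C^{-1}K^{-6}\min_{0 \le \theta \le 1} N^\theta\rho_\theta^K .
\]
For distinct $a,b,c$ we have $\PP_0(E_{ab} \cap E_{ac}) \le 4p^{3/2}$.

\hd{Proof}
Let $\theta$ attain this minimum, and define the probability vector
\[
(u_0,u_1,u_1,u_2) := (\lambda^2,\ \lambda\bl q^{-\theta},\ \lambda\bl q^{-\theta},\ \bl^2/q)/\rho_\theta .
\]
The derivative of $\log(N^\theta\rho_\theta^K)$ is $\log N - 2Ku_1\log q$. It vanishes if $0<\theta<1$, is nonnegative if $\theta=0$, and is nonpositive if $\theta=1$. In each case
\begin{equation}
\label{eq:stationary}
q^{2\theta Ku_1}\min(1,Nq^{-2Ku_1}) = N^\theta.
\end{equation}

Put $k_1 := \lfloor Ku_1 \rfloor$, $k_2 := \lfloor Ku_2 \rfloor$ and $k_0 := K-2k_1-k_2$. Let $F_{ab}$ be the event that $t_a$ and $t_b$ have
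\begin{itemize}
\item $k_0$ places where both have a star;
\item $k_1$ places where only $t_a$ has a symbol, and $k_1$ where only $t_b$ does;
\item $k_2$ places where both have the same symbol.
\end{itemize}
Then $\PP_0(F_{ab})$ equals $\rho_\theta^Kq^{2\theta k_1}$ times the multinomial probability of $(k_0,k_1,k_1,k_2)$ under $(u_0,u_1,u_1,u_2)$. By the method of types \cite[Theorem 11.1.4]{CoverThomas}, the latter is at least $(K+1)^{-4}\prod_i (Ku_i/k_i)^{k_i}$, with the product taken over the four cells. Three of these factors are at least $1$. Since $k_0 \le Ku_0+3$ and $u_0 \ge \lambda^2$, the remaining one is at least $\exp(-3/\lambda^2)$.

Let $E_{ab}$ be the event that $F_{ab}$ holds and $a,b$ are exchangeable. Given patterns in $F_{ab}$, the columns allow the transposition independently, each with probability $q^{-2k_1}$. Hence
\begin{equation}
\label{eq:plower}
p \ge \tfrac14\,\PP_0(F_{ab})\min(1,Nq^{-2k_1}).
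\end{equation}
The rounding error $y := Ku_1-k_1 \in [0,1)$ satisfies $y \le Ku_1 \le Kq^{-\theta}/\lambda$. So if $y>0$, then $q^{2\theta y} \le (K/(\lambda y))^{2y} = O(K^2)$. Together with \eqref{eq:stationary} and \eqref{eq:plower}, this gives the lower bound on $p$.

Finally, let $w := \PP_0(|t_a| = k_1+k_2)$, so that $p \le w^2$. Condition on $t_a$, of this weight, and on the noise of $a$ in all columns. By symmetry $F_{ab}$ has conditional probability $\PP_0(F_{ab})/w$. Given $F_{ab}$ as well, each column allows the transposition with probability $q^{-2k_1}$. By a union bound and \eqref{eq:plower}, the conditional probability of $E_{ab}$ is at most $4p/w$. Since $E_{ab}$ and $E_{ac}$ are conditionally independent, $\PP_0(E_{ab} \cap E_{ac}) \le 4p^2/w \le 4p^{3/2}$. \done

If $K \le (1-\varepsilon)K_*$, then $N^\theta\rho_\theta^K \ge L^{2\varepsilon-2}$ for every $\theta \in [0,1]$. Since $M = L/K$ and $K = O(\log L)$, Lemma 10 gives $M^2p \to \infty$. The number $Y \le X$ of events $E_{ab}$ that occur satisfies
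\[
\frac{\EE_0 Y^2}{(\EE_0 Y)^2} \le 1 + O\Big(\frac{1}{M^2p} + \frac{1}{M\sqrt p}\Big) = 1+o(1).
\]
Each term of these two moments involves at most $4K$ loci. By Lemma A, passing to the general problem changes the moments by factors $1+o(1)$. Chebyshev's inequality now shows that $X \to \infty$ in probability, and \eqref{eq:posterior} yields

\hd{Theorem 3}
Fix $\varepsilon>0$ and let $L \to \infty$. In the general problem, let all chunks have the same length $K \le (1-\varepsilon)K_*$, and let the $N \ge 2$ orders be independent and uniform. Every method perfectly unshuffles $A$ with probability $o(1)$, even if it is given the lengths and the patterns. \done

\subsection{Remarks}

For equal lengths, uniform orders and $N/\log L \to \infty$, Theorems 2 and 3 and \S\ref{sec:GeneralRemarks} show that the threshold is $(1+o(1))K_*$. To first order, nothing is lost by not knowing the format or by insisting on polynomial time. We do not claim that $K_*$ is the threshold for every individual vector of unequal lengths.

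For the general problem, the hypothesis $\eta = o(1/\log L)$ cannot be weakened to $\eta = O(1/\log L)$. Choose $k = \Theta(\log L)$ with $\lambda^k \ge L^{-1/2}$, and divide the chunks into groups of $k$ heads and $k$ tails. In each column, match heads to tails at random within each group, put each tail directly after its head, and order these pairs at random. For large $N$ we then have $\eta \le 2/k$ with high probability.

For each group, let a fair coin decide whether its heads and tails have lengths $(K',K'+1)$ or $(K'+1,K')$, where $K' = \lceil 2K_* \rceil$. Suppose that the $k$ loci that can occupy the middle of a pair in some group are all noisy. Flipping that coin and moving these loci across the boundary preserves both $A$ and its likelihood. By Lemma A and Chebyshev's inequality, the number of such groups tends to infinity in probability. So the lengths cannot be recovered.

\section{\label{sec:Alignment}Alignment problems}

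In \cite{Huntsman}, unshuffling is related to synchronization and multireference alignment \cite{BandeiraEtAl}. The closest sharp results that we know concern the alignment of records that are already separated from one another.

Suppose that the patterns are known and of equal length, that $q$ and $\lambda$ are fixed, and that only one column is to be parsed. This is an instance of the database alignment problem of Cullina, Mittal and Kiyavash \cite{Cullina}. Their order-two cycle mutual information equals $K\log(1/\rho_1)$ here, and their theorems give the threshold $2\log M/\log(1/\rho_1)$. The constant $\rho_1$ is thus theirs. Weinberger and Shomorony \cite{Weinberger} obtain failure rates for the related problem of reordering equal-length fragments against a reference. Wang and Hu \cite{WangHu} obtain thresholds for matching several shuffled views, chiefly for Gaussian records.

In these works the record boundaries are given. Theorem 2 finds unknown and unequal boundaries, uses no reference, and allows any sufficiently varied orders. Formula \eqref{eq:Kstar} also describes how the threshold changes as the number of files grows. Blum and Ravichandran \cite{Blum} learn unknown one-dimensional objects from unsegmented data in a different model, where objects occlude each other.

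Several of our tools are borrowed. The trace bound for cycles and the second moment count of transpositions follow \cite{Cullina}. The use of $\min(1,Np) \le (Np)^\theta$ is Gallager's \cite{Gallager}. The leftover sets in Lemma 9 are analogues of the stopping sets of erasure decoding \cite{Di}. Finding motifs one at a time and masking their occurrences is familiar from sequence analysis \cite{BaileyElkan}, and taking the heaviest first resembles the greedy algorithm for common string partitions \cite{Chrobak}. The property in Lemma 1 is a variant of the one that defines non-overlapping codes \cite{Blackburn}. The use of row partitions and of the birthday bound in \S\ref{sec:Prefix} comes from \cite{Huntsman}.

\appendices

\section{\label{sec:Transfer}Independent noisy loci}

A random variable \emph{depends on} a set of loci if it is a function of their membership in $\cL$, their template symbols and noise, and independent auxiliary randomness such as padding.

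\hd{Lemma A}
Let $Z \ge 0$ depend on $k \ge 1$ given loci. Let $j=0$ in the general problem. In the restricted prefix problem, let $j$ be the number of these loci that are first in their chunks. Then \eqref{eq:transfer} holds. In the general problem with $k^2 = o(L)$, we also have $\EE Z = (1+O(k^2/L))\,\EE_0 Z$.

\hd{Proof}
Let $L' \in \{L,L-M\}$ be the number of loci that are allowed to be noisy, and let $k' := k-j$. The true law arises from $\PP_0$ by two conditionings. The first requires the other $L-L'$ loci to be conserved, and multiplies the expectation of $Z$ by at most $\bl^{-j}$. The second requires $|\cL| = \lambda L'$. It multiplies the probability of a configuration of the $k'$ remaining loci, with $i$ of them noisy, by
\[
\frac{\PP(\mathrm{Bin}(L'-k',\lambda) = \lambda L'-i)}{\PP(\mathrm{Bin}(L',\lambda) = \lambda L')} \le C\sqrt{\frac{L'}{L'-k'+1}} \le C\sqrt k .
\]
The first inequality follows from Stirling's formula. The second follows from $k'(L'-k'+1) \ge L'$ when $k' \ge 1$, and is trivial when $k'=0$.

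For the last claim, reveal the $k$ loci one at a time. Each is noisy with conditional probability $\lambda+O(k/L)$. So the probability of every configuration is $(1+O(k/L))^k$ times its value under $\PP_0$. $\Box$

\end{document}
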